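\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\oc}{\mathsf{c}}
\newcommand{\os}{\mathsf{s}}

\begin{document}
\begin{frontmatter}
\title{How flat must the bottom be? Sharp thresholds for the shallow water limit of linearized water waves with a wave maker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Su proved that linearized water waves in a rectangle, driven by a piston with square integrable acceleration, converge to a solution of the wave equation with Neumann control as the shallowness parameter $\mu$ tends to zero. The elevation converges in $W^{1/2,2}$ and its time derivative in $L^2$. We determine how far this extends to bottoms that deviate from the flat one by at most $a_\mu\to0$. For a fluid initially at rest, the time derivative converges for all such bottoms and inputs if and only if $a_\mu=O(\sqrt\mu)$. The elevation does so in $W^{s,2}$, $\frac12\le s\le1$, if and only if $a_\mu=O(\mu^{s-1/2})$. We also construct one domain independent of $\mu$, a rectangle with countably many short slits, in which the first of Su's conclusions holds and the second fails. The examples come from an explicit trapped mode in a channel without immersed bodies, whose bottom is analytic, arbitrarily close to flat, and flattens at the rate $1/X$.
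\end{abstract}
\end{frontmatter}

\section{Introduction and main results}

This paper concerns small-amplitude gravity waves generated by a piston in a two-dimensional tank of depth $h_0$ and length $\pi L$, when the shallowness parameter $\mu=h_0^2/L^2$ tends to zero. In an unbounded strip without a wave maker, the shallow water limit is treated in Lannes \cite{La}. Su \cite{Su} justified it for the linearized system with a piston in a rectangle, and the conclusion of that paper raises the matter of other domains. We ask how much of her theorem remains when the bottom is almost, but not exactly, flat.

We use the dimensionless variables of \cite{Su}. A \emph{bottom} is an upper semicontinuous function $b:[0,\pi]\to[-\frac12,\frac12]$, and the fluid occupies the open set
\[
\Omega_b=\{(x,y)\mid 0<x<\pi,\ -1+b(x)<y<0\}.
\]
Steps and thin vertical barriers are thus allowed. The velocity potential $\phi_\mu$ and the elevation $\zeta_\mu$ satisfy
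\begin{equation}\label{ww}
\left\{\begin{aligned}
&\mu\,\partial_x^2\phi_\mu+\partial_y^2\phi_\mu=0&&\text{in }\Omega_b,\\
&\partial_t\zeta_\mu=\mu^{-1}\partial_y\phi_\mu,\quad \partial_t\phi_\mu+\zeta_\mu=0&&\text{on }y=0,\\
&\partial_x\phi_\mu=-v(t)&&\text{on }x=0,
\end{aligned}\right.
\end{equation}
with no flux through the rest of the boundary and with $\zeta_\mu(0)=\zeta_0$, $\partial_t\zeta_\mu(0)=\zeta_1$. The input is the acceleration $u=v'$. As in \cite{Su,STW}, the system is understood through its reduction to the free surface, which is equation \eqref{surf} below. The limit system is
\begin{equation}\label{wave}
\partial_t^2\zeta=\partial_x^2\zeta,\qquad \partial_x\zeta(t,0)=u(t),\qquad \partial_x\zeta(t,\pi)=0,
\end{equation}
with the same initial data. For fixed $\tau>0$, consider the statements
\begin{gather}
\lim_{\mu\to0}\ \sup_{t\in[0,\tau]}\|\zeta_\mu-\zeta\|_{W^{s,2}[0,\pi]}=0,\label{L1}\\
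\lim_{\mu\to0}\ \sup_{t\in[0,\tau]}\|\partial_t\zeta_\mu-\partial_t\zeta\|_{L^2[0,\pi]}=0.\label{L2}
\end{gather}
Theorem 1.1 of \cite{Su} asserts both for $b=0$, $s=\frac12$, $u\in L^2$, $\zeta_0\in W^{1,2}$ and $\zeta_1\in L^2$.

The works on this limit over rough bottoms that we know of have no boundary input. Craig, Lannes and Sulem \cite{CLS} proved a consistency result for the nonlinear equations, under a non-resonance condition, over periodic bottoms with amplitude and period of order $\sqrt\mu$. Gloria and Lee \cite{GL} relaxed the periodicity in the same scaling. Paulsen \cite{Pa} justified the linear limit over a step.

The mechanism behind our examples is Bragg resonance; see Mei \cite{Mei}, and \cite{CNR} for the associated spectral gaps. The closest work is that of Howard and Yu \cite{HY}, who showed that corrugations can make a normal mode of a tank much larger at one end than at the other. For the one-dimensional wave equation with rough coefficients, Castro and Zuazua \cite{CZ} used a similar concentration to disprove observability.

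Our main result is the following.

\begin{theorem}\label{T1}
Let $0\le r<\frac12$ and $\frac12\le s\le1$, and let $a_\mu\in[0,\frac12]$ tend to zero with $\mu$.
\begin{itemize}
\item[(i)] The limit \eqref{L1} holds for all bottoms with $|b_\mu|\le a_\mu$, all $u\in W^{r,2}[0,\tau]$ and all $\zeta_0\in W^{1,2}$, $\zeta_1\in W^{s-1/2,2}$ if and only if $a_\mu=O(\mu^{s-r-1/2})$.
\item[(ii)] The limit \eqref{L2} holds for all bottoms with $|b_\mu|\le a_\mu$, all $u\in W^{r,2}[0,\tau]$ and all $\zeta_0\in W^{1,2}$, $\zeta_1\in L^2$ if and only if $a_\mu=O(\mu^{1/2-r})$.
\end{itemize}
If either condition on $a_\mu$ fails, there are real analytic bottoms with $|b_\mu|\le a_\mu$ and one input $u\in W^{r,2}[0,\tau]$ such that, for zero initial data, the corresponding supremum is unbounded as $\mu\to0$.
\end{theorem}

Take $r=0$ and a fluid at rest. In the rectangle, the exponent $\frac12$ of \cite{Su} can be raised to $1$. However, $\frac12$ is exactly the largest exponent that survives every vanishing perturbation of the bottom. The limit \eqref{L2} tolerates irregularities of physical height $O(h_0^2/L)$ and no more. The amplitude chosen in \cite{CLS,GL} is therefore critical in the presence of a wave maker.

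Theorem \ref{T1} rests on matching bounds for the input maps. For zero initial data, let $N_s(\mu,b)$ be the norm of the map $u\mapsto\zeta_\mu$ from $W^{r,2}[0,\tau]$ to $C([0,\tau];W^{s,2})$. Let $\dot N(\mu,b)$ be the norm of $u\mapsto\partial_t\zeta_\mu$ from $W^{r,2}[0,\tau]$ to $C([0,\tau];L^2)$. The symbol $\asymp$ denotes inequalities in both directions, up to positive constants.

\begin{theorem}\label{T2}
Let $0\le r<\frac12$ and $\frac12\le s\le 1$. Uniformly in $0<\mu\le1$ and $0\le a\le\frac12$,
\[
\sup_{|b|\le a}N_s(\mu,b)^2\asymp1+a\mu^{r-s+1/2},\qquad
\sup_{|b|\le a}\dot N(\mu,b)^2\asymp1+a\mu^{r-1/2}.
\]
The same holds if the suprema are restricted to real analytic bottoms.
\end{theorem}

The failure of \eqref{L2} does not require a domain that depends on $\mu$.

\begin{theorem}\label{T3}
For every $a>0$ there is a bottom $b$ with $0\le b\le a$, which vanishes outside a sequence of points tending to $0$ and has the following properties for zero initial data. In $\Omega_b$, the limit \eqref{L1} holds with $s=\frac12$ for every $u\in L^2[0,\tau]$. For some $u\in L^2[0,\tau]$,
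\[
\limsup_{\mu\to0}\ \sup_{t\in[0,\tau]}\|\partial_t\zeta_\mu\|_{L^2[0,\pi]}=\infty .
\]
\end{theorem}

All the examples are built from the next result, where $X=x/\sqrt\mu$ is the horizontal distance measured in depths.

\begin{theorem}\label{T4}
Let $\nu>0$. For every sufficiently large $R$ there is a real analytic function $\Theta_R$ with
\begin{equation}\label{Theta}
|\Theta_R^{(j)}(X)|\le\frac{C_j}{R+X}\qquad(X\ge0,\ j\ge0),
\end{equation}
such that the channel $W_R=\{X>0,\ -1+\Theta_R(X)<y<0\}$ carries a trapped mode. More precisely, there is a real harmonic function $\phi$, smooth up to the boundary, with $\partial_y\phi=\nu\phi$ on $y=0$, with zero normal derivative on the wall and on the bottom, and with
\begin{equation}\label{mode}
|\phi|+|\nabla\phi|\le C(1+X/R)^{-2},\qquad \phi(0,y)\ge\tfrac12 .
\end{equation}
The constants do not depend on $R$.
\end{theorem}

The worst growth allowed by Theorem \ref{T2} occurs when this one physical channel is closed further and further from the piston.

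\begin{corollary}\label{C5}
Fix $\nu=\tanh1$ and a sufficiently large $R$. Let $b_\mu(x)=\Theta_R(x/\sqrt\mu)$ and $r=0$. Then, as $\mu\to0$,
\[
\dot N(\mu,b_\mu)\asymp\mu^{-1/4},\qquad N_s(\mu,b_\mu)\asymp\mu^{1/4-s/2}\quad(\tfrac12\le s\le1).
\]
For zero initial data and every $u\in L^2[0,\tau]$, we have $\zeta_\mu\to(1-\Theta_R(0))\zeta$ in $C([0,\tau];W^{1/2,2})$.
\end{corollary}

The two-dimensional trapped modes of McIver \cite{Mc1,Mc2} involve surface-piercing or submerged bodies; see also \cite{KMV}. We know of no earlier example in which the only obstacle is an asymptotically flat bottom given by a graph. We borrow from McIver the idea of choosing the potential first and the domain afterwards, and from von Neumann and Wigner \cite{NW} the oscillating tail of size $1/X$. The additional difficulty here is that the mode and its image under a nonlocal operator must have the same zeros. We arrange this by an algebraic identity. The upper bounds come from comparison with flat tanks and use no regularity of the bottom.

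Section \ref{S2} introduces the boundary operators. Section \ref{S3} contains the uniform estimates and Section \ref{S4} the passage to the limit. In Section \ref{S5} we construct the trapped mode and show that the piston excites it. The remaining proofs are in Section \ref{S6}.

\section{The Dirichlet to Neumann and Neumann to Neumann maps over a rough bottom}\label{S2}

Throughout, $0<\mu\le1$, $\eps=\sqrt\mu$ and $|b|\le a\le\frac12$. Constants may depend on $\tau,r,s$, but not on $\mu,a,b$. Let $H=L^2[0,\pi]$, with norm $\|\cdot\|$ and orthonormal basis $\varphi_0=\pi^{-1/2}$, $\varphi_k=(2/\pi)^{1/2}\cos kx$. We write $\eta_k=\langle\eta,\varphi_k\rangle$. On $W^{s,2}[0,\pi]$, $0\le s\le1$, we use the norm $\|\eta\|_s^2=\sum_k(1+k^2)^s|\eta_k|^2$.

\subsection{The Dirichlet to Neumann map}

For $f\in W^{1,2}(\Omega_b)$ put
\[
\En(f)=\int_{\Omega_b}\big(|\partial_xf|^2+\mu^{-1}|\partial_yf|^2\big)\dd x\dd y
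=\frac1\eps\iint|\nabla f|^2\dd X\dd y .
\]
The symbol $\nabla$ always refers to the variables $(X,y)$, and the \emph{trace} of $f$ is $f(\cdot,0)$. The vertical sections of $\Omega_b$ are intervals of length at most $\frac32$, so
\begin{equation}\label{Poi}
\|f-f(\cdot,0)\|_{L^2(\Omega_b)}\le C\|\partial_yf\|_{L^2(\Omega_b)} .
\end{equation}
Hence every $\eta\in W^{1/2,2}$ has a unique extension $D\eta$ minimizing $\En$. It is harmonic in $(X,y)$ and $\En$-orthogonal to the functions with zero trace. In particular, if $f$ has trace $\eta$, then
\begin{equation}\label{Pyth}
\En(f-D\eta)=\En(f)-\En(D\eta).
\end{equation}
For the flat tanks of depth $1\pm a$, the form $\En(D\eta)$ is that of the operator $A_\pm$ with eigenvectors $\varphi_k$ and eigenvalues
\[
\lambda_k^\pm=\frac k\eps\tanh\big((1\pm a)\eps k\big)\asymp\frac{k^2}{1+\eps k}.
\]
The domain $\Omega_b$ lies between these two tanks, so its form lies between their forms. It is therefore closed, and it defines a self-adjoint operator $A$ with compact resolvent and $A_-\le A\le A_+$. For $b=0$ this is the operator $\mu^{-1}A_\mu$ of \cite{Su}.

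Define $K\varphi_k=ke^{-\eps k/2}\varphi_k$. For $n\ge1$, let $P_n$ be the spectral projector of $A^{1/2}$ on $[n-1,n)$.

\begin{lemma}\label{comp}
The operator $V=A_+-A$ is bounded, and $0\le V\le8aK^2$. For each $\eta\in H$ there is $g\in H$ with
\begin{equation}\label{Vfac}
V\eta=Kg,\qquad\|g\|\le8a\|K\eta\| .
\end{equation}
Moreover, $\|K\eta\|\le C\|A^{1/2}\eta\|$, $\|KA\|\le C\eps^{-3}$, and
\begin{equation}\label{norm}
\|\eta\|_s^2\asymp\sum_{n\ge1}n^{2s}(1+\eps n)^{2s}\|P_n\eta\|^2\qquad(0\le s\le1).
\end{equation}
\end{lemma}

\begin{proof}
The mean value theorem gives
\[
\lambda_k^+-\lambda_k^-\le2ak^2\cosh^{-2}(\eps k/2)\le8ak^2e^{-\eps k},
\]
which is the first claim. By Cauchy--Schwarz, $|\langle V\eta,\theta\rangle|\le8a\|K\eta\|\|K\theta\|$ for all $\theta$, and \eqref{Vfac} follows from the Riesz theorem. Next, $K^2\le CA_-\le CA$ and $\|K\|\le C/\eps$, and both terms of $KA=KA_+-KV$ have norm $O(\eps^{-3})$.

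Since $\lambda_k^++\mu(\lambda_k^+)^2\asymp k^2$, the relation
\begin{equation}\label{norm1}
\|\eta\|_1\asymp\|\eta\|+\|A^{1/2}\eta\|+\eps\|A\eta\|
\end{equation}
holds with $A_+$ in place of $A$. It then holds for $A$, because $\|A^{1/2}\eta\|\asymp\|A_+^{1/2}\eta\|$ and $\eps\|V\eta\|\le Ca\|K\eta\|\le C\|A^{1/2}\eta\|$. This is \eqref{norm} for $s=1$. Interpolation with $s=0$ gives the other cases.
\end{proof}

For Lipschitz bottoms in a strip, estimates of the type \eqref{norm1} are derived from a Rellich identity in \cite[Proposition 2.9]{Pa}.

\subsection{The Neumann to Neumann map}

By upper semicontinuity, $\Omega_b$ contains a half-disc around each point of the open wall $\{0\}\times(-1+b(0),0)$. By reflection, $D\eta$ is smooth up to these points. The piston acts through the functional
\[
\beta(\eta)=\int_{-1+b(0)}^0(D\eta)(0,y)\dd y .
\]

\begin{lemma}\label{wall}
Let $f\in W^{1,2}(\Omega_b)\cap C(\Omega_b)$ have trace $\eta$, and suppose that $|f|\le M$ on $\Omega_b\cap\{x<\eps,\ y<-\frac14\}$. Then the integral $\beta(\eta)$ converges, and
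\[
\Big|\beta(\eta)-\int_{-1+a}^0f(0,y)\dd y\Big|\le C\big(\eps\,\En(f-D\eta)\big)^{1/2}+2aM .
\]
\end{lemma}

\begin{proof}
We work in the variables $(X,y)$. The function $h=D\eta-f$ has zero trace. Put $E^2=\eps\En(h)=\iint|\nabla h|^2$. The trace and Poincar\'e inequalities in $(0,1)\times(-1+a,0)$ give $\int_{-1+a}^0|h(0,y)|\dd y\le CE$. The rest of the wall has length at most $2a$, so it suffices to prove that $|D\eta|\le M+CE$ there.

By Fubini's theorem, choose $X_0\in(0,1)$ and $y_0\in(-\frac12,-\frac14)$ such that $h$ is absolutely continuous, with derivative of $L^2$ norm at most $CE$, on the vertical section $X=X_0$ and on $(0,1)\times\{y_0\}$. We may also require $h(X_0,0)=0$. Then $|h|\le CE$ on both segments. Hence $|D\eta|\le M'=M+CE$ on the boundary, relative to $\Omega_b$, of the set $\Omega'=\Omega_b\cap\{X<X_0,\ y<y_0\}$.

Inside $\Omega'$, compose $D\eta$ with the projection of $\mathbb C$ onto the closed disc of radius $M'$ centred at $0$. The resulting function lies in $W^{1,2}(\Omega_b)$, has trace $\eta$, and has no larger energy. By uniqueness it equals $D\eta$. Thus $|D\eta|\le M'$ in $\Omega'$, and so on the part of the wall below $y=-1+a$.
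\end{proof}

\begin{corollary}\label{betacor}
We have
\begin{gather}
|\beta(\eta)|\le C\sum_{k\ge0}\frac{|\eta_k|}{1+\eps k}+C\sqrt{a\eps}\,\|K\eta\|\qquad(\eta\in W^{1/2,2}),\label{b1}\\
|\beta(\eta)-(1-b(0))\eta(0)|\le C\mu^{1/4}\|\eta'\|\qquad(\eta\in W^{1,2}).\label{b2}
\end{gather}
\end{corollary}

\begin{proof}
For \eqref{b1}, apply Lemma \ref{wall} to
\[
f=\sum_k\eta_k\varphi_k(x)\frac{\cosh(\eps k(y+1+a))}{\cosh(\eps k(1+a))}.
\]
The quotient is at most $2e^{\eps ky}$, so both $M$ and the integral of $f$ are bounded by the first term of \eqref{b1}. By \eqref{Pyth}, $\En(f-D\eta)\le\langle V\eta,\eta\rangle\le8a\|K\eta\|^2$.

For \eqref{b2}, note that $\beta(1)=1-b(0)$, so we may assume $\eta(0)=0$. Take $f(x,y)=\eta(x)$. Then $M=\sqrt\eps\|\eta'\|$ is admissible, and $\En(f-D\eta)\le\frac32\|\eta'\|^2$.
\end{proof}

By \eqref{b1}, $\beta$ is represented by a real element of $H$, still denoted by $\beta$. For $b=0$, the operator $\mu^{-1}B_\mu$ of \cite{Su} is $u\mapsto-u\beta$.

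\section{Operator form of the system and uniform estimates}\label{S3}

Test the Laplace equation in \eqref{ww} with $D\eta$. This gives $\partial_t\zeta_\mu=A\phi_\mu(\cdot,0)-v\beta$, and hence
\begin{equation}\label{surf}
\partial_t^2\zeta_\mu+A\zeta_\mu=-u(t)\beta,\qquad\zeta_\mu(0)=\zeta_0,\quad\partial_t\zeta_\mu(0)=\zeta_1 .
\end{equation}
For every bottom, this equation has the unique solution
\begin{equation}\label{Duh}
\zeta_\mu(t)=\cos(tA^{1/2})\zeta_0+\frac{\sin(tA^{1/2})}{A^{1/2}}\zeta_1-\int_0^t\frac{\sin((t-t')A^{1/2})}{A^{1/2}}\beta\,u(t')\dd t'.
\end{equation}
As in the Carleson measure criterion for admissibility \cite[Chapter 5]{TW}, the size of the input map is governed by the numbers $\|P_n\beta\|$. Put $m_n=\min(n,1/\eps)$.

\begin{proposition}\label{cluster}
For every $n\ge1$,
\[
\|P_n\beta\|^2\le C\,\frac{1+am_n}{(1+\eps n)^2}.
\]
\end{proposition}

\begin{proof}
Let $\eta=P_n\eta$ and $\|\eta\|=1$. Put $\delta=1+am_n$, so that $1\le\delta\le2/\eps$. We estimate the two terms of \eqref{b1}.

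\textbf{Step 1}: \emph{The second term.} Lemma \ref{comp} gives $\|K\eta\|\le Cn$. If $n>1/\eps$, then $n\ge2$, and $\eta=A\theta$ with $\|\theta\|\le4n^{-2}$. In that case $\|K\eta\|\le C\eps^{-3}n^{-2}$. In both cases,
\begin{equation}\label{Keta}
\|K\eta\|\le Cm_n/(1+\eps n).
\end{equation}
Since $\eps m_n\le1$, we get $a\eps\|K\eta\|^2\le C\delta(1+\eps n)^{-2}$.

\textbf{Step 2}: \emph{The first term.} Let $\sigma_k=(\lambda_k^+)^{1/2}$. By \eqref{Vfac} and \eqref{Keta},
\[
(A_+-n^2)\eta=f+Kg,\qquad\|f\|\le2n,\quad\|g\|\le Cam_n,
\]
where $f=(A-n^2)\eta$. Divide the $k$-th coefficient by $\sigma_k+n$ and use $ke^{-\eps k/2}\le C\sigma_k$. This gives $\sum_k(\sigma_k-n)^2|\eta_k|^2\le C\delta^2$. By Cauchy--Schwarz,
\begin{equation}\label{CS}
\Big(\sum_k\frac{|\eta_k|}{1+\eps k}\Big)^2\le C\sum_k\frac{(1+\eps k)^{-2}}{1+(\sigma_k-n)^2/\delta^2}.
\end{equation}
The derivative of $\xi\mapsto(\xi\tanh((1+a)\xi))^{1/2}$ is comparable to $(1+\xi)^{-1/2}$. Therefore
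\[
\sigma_{k+1}-\sigma_k\asymp(1+\eps k)^{-1/2}\asymp(1+\eps\sigma_k)^{-1}.
\]
In particular the gaps are bounded, and $(1+\eps k)^{-2}\le C(\sigma_{k+1}-\sigma_k)(1+\eps\sigma_k)^{-2}$. The right side of \eqref{CS} is thus at most
\[
C\int_0^\infty\frac{\mathrm d\sigma}{(1+\eps\sigma)^2\,(1+(\sigma-n)^2/\delta^2)} .
\]
The range $\sigma\ge n/2$ contributes at most $C\delta(1+\eps n)^{-2}$. The range $\sigma<n/2$ contributes at most $C\min(\delta,\delta^2\eps^{-1}n^{-2})$, which obeys the same bound because $\delta\le2/\eps$.
\end{proof}

For $0\le t\le\tau$, set $U_1(t)=\|u\|_{L^1[0,\tau]}$ and
\[
U_n(t)=\sup_{n-1\le|\omega|\le n}\Big|\int_0^te^{-i\omega t'}u(t')\dd t'\Big|\qquad(n\ge2).
\]

\begin{lemma}\label{input}
Let $0\le r<\frac12$ and $u\in W^{r,2}[0,\tau]$. The series $\sum_nn^{2r}U_n(t)^2$ converges uniformly on $[0,\tau]$, and its sum is at most $C\|u\|_{W^{r,2}}^2$.
\end{lemma}

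\begin{proof}
Let $F$ be the Fourier transform of $u\mathbf 1_{[0,t]}$. On an interval $I$ of length one, $\sup_I|F|^2\le2\int_I(|F|^2+|F'|^2)$. Multiplication by the indicator of a half-line is bounded on $W^{r,2}(\mathbb R)$ for $r<\frac12$ \cite[Chapter 1, Section 11]{LM}. By translation invariance, multiplication by $\mathbf 1_{[0,t]}$ is bounded uniformly in $t$. Plancherel's theorem now gives the bound. For smooth $u$ we have $U_n(t)\le C_u/n$, so the convergence is uniform. The general case follows by density.
\end{proof}

\begin{proposition}\label{upper}
Let $0\le r<\frac12$ and $\frac12\le s\le1$. Let $J\ge0$ be an integer, and let $Q$ be the spectral projector of $A^{1/2}$ on a half-line contained in $[J,\infty)$. Put $\Sigma_J(t)=\sum_{n>J}n^{2r}U_n(t)^2$. Then, for $t\in[0,\tau]$,
\begin{align*}
\|Q\zeta_\mu(t)\|_s^2&\le C\big(\|Q\zeta_0\|_1^2+\|Q\zeta_1\|_{s-1/2}^2+(1+a\mu^{r-s+1/2})\Sigma_J(t)\big),\\
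\|Q\partial_t\zeta_\mu(t)\|^2&\le C\big(\|Q\zeta_0\|_1^2+\|Q\zeta_1\|^2+(1+a\mu^{r-1/2})\Sigma_J(t)\big).
\end{align*}
\end{proposition}

\begin{proof}
We have $P_nQ=0$ for $n\le J$, and \eqref{Duh} gives
\[
n\|P_nQ\zeta_\mu\|+\|P_nQ\partial_t\zeta_\mu\|\le C\big(n\|P_nQ\zeta_0\|+\|P_nQ\zeta_1\|+\|P_n\beta\|U_n\big).
\]
We square and sum, using \eqref{norm}. The term with $\zeta_0$ is immediate. For $\zeta_1$, use $n^{2s-2}(1+\eps n)^{2s}\le2(n(1+\eps n))^{2s-1}$. For the input, put $\gamma=2s-2r-1\le1$. Proposition \ref{cluster} gives
\[
n^{2s-2-2r}(1+\eps n)^{2s}\|P_n\beta\|^2\le Cn^{\gamma-1}(1+am_n)\le C(1+am_n^\gamma)\le C(1+a\eps^{-\gamma}).
\]
This proves the first estimate. The last display with $s=1$ also bounds $n^{-2r}\|P_n\beta\|^2$, which proves the second.
\end{proof}

The proposition also shows that, for fixed $\mu$, the spectral expansion of $\zeta_\mu$ converges in $W^{s,2}$ uniformly in $t$. Hence $\zeta_\mu\in C([0,\tau];W^{s,2})$ for the data in Theorem \ref{T1}(i).

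\section{Spectral convergence}\label{S4}

In this section $(b_\mu)$ is a family of bottoms with $|b_\mu|\le a_\mu\le\frac12$. We assume that $b_\mu(0)$ has a limit $b_*$, and that $b_\mu\to0$ locally uniformly on an open set $\mathcal O\subset(0,\pi)$ of full measure. Let $\lambda_{\mu,0}\le\lambda_{\mu,1}\le\dots$ be the eigenvalues of $A$, with real orthonormal eigenvectors $e_{\mu,j}$ such that $\langle e_{\mu,j},\varphi_j\rangle\ge0$.

\begin{lemma}\label{eig}
For each $j$, as $\mu\to0$,
\[
\lambda_{\mu,j}\to j^2,\qquad\beta(e_{\mu,j})\to(1-b_*)\varphi_j(0),\qquad e_{\mu,j}\to\varphi_j\ \text{ in }W^{s,2}\text{ for all }s<1 .
\]
If $a_\mu\to0$, the last limit also holds in $W^{1,2}$.
\end{lemma}

\begin{proof}
By the min-max principle, $\lambda_j^-\le\lambda_{\mu,j}\le\frac32j^2$. By \eqref{norm1}, $e_{\mu,j}$ is bounded in $W^{1,2}$. Any sequence $\mu\to0$ thus has a subsequence along which, for every $j$, we have $\lambda_{\mu,j}\to\lambda_j$ and $e_{\mu,j}\to e_j$ weakly in $W^{1,2}$. The latter convergence is uniform, and strong in $W^{s,2}$ for $s<1$.

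Let $f=De_{\mu,j}$. Since $\En(f)$ is bounded, \eqref{Poi} gives $\|f-e_{\mu,j}\|_{L^2(\Omega_{b_\mu})}=O(\eps)$. The function $\partial_xf$, extended by zero, is bounded in $L^2((0,\pi)\times(-\frac32,0))$. In the sense of distributions it tends to $e_j'$ on $\mathcal O\times(-1,0)$ and to $0$ on $\mathcal O\times(-\frac32,-1)$. It therefore tends weakly in $L^2$ to $e_j'\mathbf 1_{\{y>-1\}}$. Passing to the limit in
\[
\lambda_{\mu,j}\langle e_{\mu,j},\varphi_k\rangle=\int_{\Omega_{b_\mu}}\partial_xf\,\varphi_k'\dd x\dd y,
\]
we get $(\lambda_j-k^2)\langle e_j,\varphi_k\rangle=0$ for all $k$. Hence $e_j=\pm\varphi_{k(j)}$ and $\lambda_j=k(j)^2$, and $k(j)$ is strictly increasing by orthogonality. Moreover,
\[
\sum_{j\ge J}|\langle\varphi_k,e_{\mu,j}\rangle|^2\le\frac{3k^2}{2\lambda_J^-},\qquad\liminf_{\mu\to0}\lambda_J^-\ge\frac{J^2}2 .
\]
So $(e_j)$ is complete, and $e_j=\varphi_j$. The limit of $\beta(e_{\mu,j})$ follows from \eqref{b2}.

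If $a_\mu\to0$, then $\langle A\varphi_j,\varphi_j\rangle\to j^2$, and so
\[
\|A^{1/2}(e_{\mu,j}-\varphi_j)\|^2=\lambda_{\mu,j}\big(1-2\langle e_{\mu,j},\varphi_j\rangle\big)+\langle A\varphi_j,\varphi_j\rangle\to0 .
\]
Also $\eps\|A(e_{\mu,j}-\varphi_j)\|\le C\eps j^2+Ca_\mu j$ by \eqref{Vfac}. Now apply \eqref{norm1}.
\end{proof}

\begin{proposition}\label{conv}
Let $0\le r<\frac12$, $\frac12\le s\le1$, $u\in W^{r,2}[0,\tau]$, $\zeta_0\in W^{1,2}$ and $\zeta_1\in W^{s-1/2,2}$. Assume either that $a_\mu\to0$, or that $s<1$ and $\zeta_0=\zeta_1=0$. Let $\zeta$ solve \eqref{wave} with input $(1-b_*)u$. Then \eqref{L1} holds if $a_\mu\mu^{r-s+1/2}$ is bounded, and \eqref{L2} holds if $a_\mu\mu^{r-1/2}$ is bounded.
\end{proposition}

\begin{proof}
Fix $J$, and let $Q$ be the spectral projector of $A^{1/2}$ on $[J+\frac12,\infty)$. For small $\mu$, the range of $I-Q$ is spanned by $e_{\mu,0},\dots,e_{\mu,J}$. The coefficient $z=\langle\zeta_\mu,e_{\mu,j}\rangle$ solves $z''+\lambda_{\mu,j}z=-\beta(e_{\mu,j})u$. The $j$-th cosine coefficient of $\zeta$ solves the limiting equation. By Lemma \ref{eig}, $(I-Q)\zeta_\mu$ tends in $C^1([0,\tau];W^{s,2})$ to the $J$-th partial sum of the cosine series of $\zeta$.

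By the same lemma, $\|Q\zeta_0\|_1$ and $\|Q\zeta_1\|_{s-1/2}$ tend to the norms of the tails of the cosine series of the data. Under the respective hypotheses, Proposition \ref{upper} and Lemma \ref{input} then show that
\[
\limsup_{\mu\to0}\sup_t\|Q\zeta_\mu\|_s\quad\text{and}\quad\limsup_{\mu\to0}\sup_t\|Q\partial_t\zeta_\mu\|
\]
tend to zero as $J\to\infty$. The tails of $\zeta$ and $\partial_t\zeta$ also tend to zero uniformly in $t$, because $\zeta\in C([0,\tau];W^{1,2})\cap C^1([0,\tau];H)$.
\end{proof}

\section{Trapped modes and resonant bottoms}\label{S5}

\subsection{Construction of the trapped mode}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $\kappa>0$ satisfy $\kappa\tanh\kappa=\nu$. Constants in this proof may depend on $\kappa$.

\textbf{Step 1}: \emph{The surface condition as a difference equation.} On meromorphic functions, consider the commuting operators $\partial=\mathrm d/\mathrm dz$ and
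\[
\oc f(z)=\frac{f(z+i)+f(z-i)}2,\qquad\os f(z)=\frac{f(z+i)-f(z-i)}{2i}.
\]
All three preserve the property of being real on $\mathbb R$. The operator $\oc$ preserves parity, while $\os$ and $\partial$ reverse it. Put $\mathsf C=\oc$ and $\mathsf S=-\partial\os$.

Suppose that $g$ is holomorphic near $\{|\Im z|\le1\}$, even, and real on $\mathbb R$. Then
\[
\Phi(p,q)=\Re g\big(p+i(q+1)\big)
\]
is harmonic, has zero normal derivative on $q=-1$ and on $p=0$, and satisfies
\begin{equation}\label{top}
\Phi(p,0)=\mathsf Cg(p),\qquad\partial_q\Phi(p,0)=\mathsf Sg(p).
\end{equation}
We look for a decaying $g$ such that $\mathsf Sg/\mathsf Cg$ is holomorphic and close to $\nu$.

\textbf{Step 2}: \emph{Matching the zeros.} For $T\in\{\mathsf C,\mathsf S\}$, $j\in\{1,3\}$ and $m=j\kappa$, the addition formulas give
\begin{align*}
T(f\cos mz)&=(T_jf)\cos mz+(\tilde T_jf)\sin mz,\\
T(f\sin mz)&=(T_jf)\sin mz-(\tilde T_jf)\cos mz,
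\end{align*}
where
\begin{align*}
\mathsf C_j&=(\cosh m)\,\oc,&\mathsf S_j&=(m\sinh m)\,\oc-(\cosh m)\,\partial\os,\\
\tilde{\mathsf C}_j&=(\sinh m)\,\os,&\tilde{\mathsf S}_j&=(m\cosh m)\,\os+(\sinh m)\,\partial\oc .
\end{align*}
The operators with a tilde annihilate constants and reverse parity. The others preserve parity. Let
\[
G(z)=\frac1{1+z^2/R^2},\qquad d=\kappa\cosh\kappa\cosh3\kappa\,(3\tanh3\kappa-\tanh\kappa)>0,
\]
so that $(\mathsf C_1\mathsf S_3-\mathsf C_3\mathsf S_1)1=d$. Define
\begin{gather*}
g_0=d^{-1}(\mathsf C_1\mathsf S_3-\mathsf C_3\mathsf S_1)G,\qquad
g_1=d^{-1}(\mathsf C_3\tilde{\mathsf S}_1-\tilde{\mathsf C}_1\mathsf S_3)G,\\
g_3=d^{-1}(\mathsf C_1\tilde{\mathsf S}_1-\tilde{\mathsf C}_1\mathsf S_1)G,\qquad
g=g_0\cos\kappa z+g_1\sin\kappa z+g_3\sin3\kappa z .
\end{gather*}
The function $g$ is even and real on $\mathbb R$. Since all the operators commute, expanding gives
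\[
\tilde T_1g_0+T_1g_1=T_3g_3\qquad\text{for both }T=\mathsf C\text{ and }T=\mathsf S .
\]
Thus $\sin\kappa z$ and $\sin3\kappa z$ have the same coefficient in $Tg$. Using $\sin\theta+\sin3\theta=2\sin2\theta\cos\theta$ and $\cos3\theta=(2\cos2\theta-1)\cos\theta$, we obtain
\begin{equation}\label{factor}
Tg=\Big[T_1g_0-\tilde T_1g_1+2\sin(2\kappa z)\,T_3g_3-(2\cos(2\kappa z)-1)\,\tilde T_3g_3\Big]\cos\kappa z .
\end{equation}

Put $\rho(z)=(R+|\Re z|)^{-1}$. In any fixed horizontal strip, $|G'/G|\le C\rho$ for large $R$. By integration and Cauchy's estimates, $PG=(P1+O(\rho))G$ on $\{|\Im z|\le2\}$ for every fixed polynomial $P$ in $\partial,\oc,\os$. On this strip we therefore have
\begin{equation}\label{gasym}
g=(\cos\kappa z+O(\rho))\,G,
\end{equation}
and the bracket in \eqref{factor} equals $(T_11+O(\rho))G$. Here $\mathsf C_11=\cosh\kappa$ and $\mathsf S_11=\kappa\sinh\kappa$. The factor $\cos\kappa z$ cancels in the quotient, so for large $R$ the function
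\[
w=\frac{\mathsf Sg}{\nu\,\mathsf Cg}=1+O(\rho)
\]
is holomorphic on $\{|\Im z|<2\}$. It is even and real on $\mathbb R$.

\textbf{Step 3}: \emph{The domain.} Let $Z(z)=\int_0^zw$. For large $R$ we have $|w-1|\le\frac12$, so $Z$ is conformal and bi-Lipschitz on the strip. It preserves the real and imaginary axes. Furthermore, $p\mapsto\Re Z(p-i)$ has derivative $1+O(1/R)$, and
\[
\Im Z(p-i)=-\int_0^1\Re w(p-iq)\dd q=-1+O(\rho).
\]
Hence the image of the line $q=-1$ is an analytic graph $y=-1+\Theta_R(X)$, with slope $(\Im w/\Re w)(p-i)$. Cauchy's estimates for $w-1$ give \eqref{Theta}. The map $Z$ takes the half-strip $\{p>0,\ -1<q<0\}$ onto the region bounded by the image of its boundary, which is $W_R$.

Set $\phi=\Phi\circ Z^{-1}$. Harmonicity and the Neumann conditions are conformally invariant. On $y=0$, \eqref{top} gives
\[
\partial_y\phi=\mathsf Sg/w=\nu\,\mathsf Cg=\nu\phi .
\]
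Finally, \eqref{gasym} and Cauchy's estimates give the decay in \eqref{mode}. On the wall, $\Phi(0,q)=\cosh(\kappa(q+1))+O(1/R)\ge\frac12$.
\end{proof}

From now on $\kappa=1$, and $C_*\ge1$ is a constant such that $|\Theta_R|\le C_*/R$.

\subsection{Excitation by the piston}

For $h\in W^{1,2}(\Omega_b)$, write $\|h\|_*^2=\iint|\nabla h|^2\dd X\dd y+\int|h(X,0)|^2\dd X$. By \eqref{Poi}, this quantity also controls $\iint|h|^2\dd X\dd y$.

\begin{lemma}\label{quasi}
For each $M>0$ there is $c_0>0$ with the following property. Let $|b|\le a\le c_0$, $\frac12\le\nu\le1$ and $c_0^{-1}\le R\le\eps^{-1}$. Suppose that a real function $f\in W^{1,2}(\Omega_b)\cap C(\Omega_b)$, with trace $\eta$, satisfies
\begin{equation}\label{q1}
|f|\le M,\qquad\int\eta^2\dd X\le MR,\qquad f(0,y)\ge\tfrac12\quad(-1+a<y<0),
\end{equation}
and, for all $h\in W^{1,2}(\Omega_b)$,
\begin{equation}\label{q2}
\Big|\iint\nabla f\cdot\nabla h\dd X\dd y-\nu\int\eta\,h(X,0)\dd X\Big|\le M\eps\sqrt R\,\|h\|_* .
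\end{equation}
Then $\|P_n\beta\|^2\ge c_0/(\eps R)$ for some $n$.
\end{lemma}

\begin{proof}
First take $h=f-D\eta$ in \eqref{q2}. By orthogonality, the left side equals $\|h\|_*^2=\eps\En(h)$. Hence $(\eps\En(h))^{1/2}\le M\eps\sqrt R\le MR^{-1/2}$. For small $c_0$, Lemma \ref{wall} gives
\[
\beta(\eta)\ge\tfrac14-CMR^{-1/2}-2aM\ge\tfrac18 .
\]
Next put $\omega=\sqrt\nu/\eps$ and take $h=D\theta$, with $\theta$ real and in the domain of $A$. The left side of \eqref{q2} equals
\[
\eps\,\big|\big\langle(A^{1/2}-\omega)\eta,(A^{1/2}+\omega)\theta\big\rangle\big|,
\]
while $\|h\|_*^2=\eps\|A^{1/2}\theta\|^2+\eps^{-1}\|\theta\|^2\le2\eps\|(A^{1/2}+\omega)\theta\|^2$. The vectors $(A^{1/2}+\omega)\theta$ are dense among the real elements of $H$, so $\|(A^{1/2}-\omega)\eta\|^2\le2M^2\eps R$. Also $\|\eta\|^2\le M\eps R$. Therefore
\[
\sum_n\big(1+(n-\omega)^2\big)\|P_n\eta\|^2\le C_M\,\eps R ,
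\]
and Cauchy--Schwarz gives $\sum_n\|P_n\eta\|\le C_M\sqrt{\eps R}$. The claim follows from $\frac18\le\beta(\eta)\le\sum_n\|P_n\beta\|\|P_n\eta\|$.
\end{proof}

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[\frac34,\infty)$. For $\ell>0$ put $\chi(X)=\chi_0(X/\ell)$. For $h\in W^{1,2}(W_R\cap\{X<\ell\})$, Green's formula for $\phi$ and $\chi h$, together with \eqref{mode}, gives
\begin{multline}\label{cut}
\Big|\iint_{W_R}\nabla(\chi\phi)\cdot\nabla h-\nu\int(\chi\phi h)(X,0)\dd X\Big|\\
=\Big|\iint_{W_R}\chi'\,(\phi\,\partial_Xh-h\,\partial_X\phi)\Big|\le CR^2\ell^{-5/2}\|h\|_* .
\end{multline}

\begin{proposition}\label{res}
There are $R_*,c_1,c>0$ such that, if $R\ge R_*$ and $\eps R\le c_1$, then the bottom $b(x)=\Theta_R(x/\eps)$ satisfies
\[
\|P_n\beta\|^2\ge\frac c{\eps R}\qquad\text{for some }n\asymp\frac1\eps .
\]
\end{proposition}

\begin{proof}
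Take $\ell=\pi/\eps$, $f=\chi\phi$ and $a=C_*/R$. Then \eqref{q1} follows from \eqref{mode}. Also \eqref{q2} follows from \eqref{cut}, since $R^2\eps^{5/2}\le\eps\sqrt R$. Lemma \ref{quasi} and Proposition \ref{cluster} give an $n$ with
\[
c_0\le\eps R\,\|P_n\beta\|^2\le C\eps R+\frac{C\min(\eps n,1)}{(1+\eps n)^2}.
\]
If $c_1$ is small, the last term is at least $c_0/2$. This forces $\eps n\asymp1$.
\end{proof}

\begin{lemma}\label{lower}
Let $t_0=\min(\tau,1)$. For every bottom, $N_s\ge c$ and $\dot N\ge c$. Moreover, for $n\ge6/t_0$,
\[
N_s\ge c\,n^{s-1-r}\|P_n\beta\|,\qquad\dot N\ge c\,n^{-r}\|P_n\beta\| .
\]
\end{lemma}

\begin{proof}
By \eqref{surf}, the second derivative of $\int_0^\pi\zeta_\mu\dd x$ is $-(1-b(0))u$. The input $u=1$ gives the first claim.

Now take $u(t)=e^{int}$, so that $\|u\|_{W^{r,2}}\le Cn^r$. For $\omega\in[n-1,n)$, the integrals over $[0,t_0]$ of $\cos(\omega(t_0-t))u(t)$ and of $\sin(\omega(t_0-t))u(t)$ both have modulus at least
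\[
\tfrac12t_0\cos\tfrac12-\tfrac1n\ge\tfrac14t_0 .
\]
By \eqref{Duh}, both $\|P_n\partial_t\zeta_\mu(t_0)\|$ and $n\|P_n\zeta_\mu(t_0)\|$ are at least $\frac14t_0\|P_n\beta\|$. It remains to use \eqref{norm}.
\end{proof}

\section{Proof of the main results}\label{S6}

\begin{proof}[Proof of Theorem \ref{T2}]
The upper bounds follow from Lemma \ref{input} and Proposition \ref{upper} with $Q=I$ and $J=0$.

For the lower bounds, let $M_0$ be a large constant. If $a\le M_0\eps$, both right sides are at most $1+M_0$, and the first claim of Lemma \ref{lower} suffices. Otherwise take $R=\max(R_*,C_*/a)$, so that $1/R\asymp a$. The bottom $b(x)=\Theta_R(x/\eps)$ is analytic and satisfies $|b|\le a$. For large $M_0$, Proposition \ref{res} applies and gives an $n\asymp1/\eps$ with $n\ge6/t_0$ and $\|P_n\beta\|^2\ge ca/\eps$. Lemma \ref{lower} then yields
\[
N_s^2\ge c\,(1+a\eps^{2r-2s+1}),\qquad\dot N^2\ge c\,(1+a\eps^{2r-1}).\qedhere
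\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Sufficiency is Proposition \ref{conv} with $b_*=0$; for (ii), take $s=\frac12$ there.

If one of the conditions fails, Theorem \ref{T2} gives analytic bottoms with $|b_\mu|\le a_\mu$ for which the corresponding norm, $N_s$ or $\dot N$, tends to infinity along a sequence $\mu\to0$. The uniform boundedness principle gives an input whose responses are unbounded along this sequence. Passing to its real or imaginary part, we may take it real. Since $\zeta\in C([0,\tau];W^{1,2})\cap C^1([0,\tau];H)$, the differences are unbounded too.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C5}]
The upper bounds follow from Theorem \ref{T2}. The lower bounds follow from Proposition \ref{res} and Lemma \ref{lower} with $R$ fixed. By \eqref{Theta}, $b_\mu\to0$ locally uniformly on $(0,\pi)$. Proposition \ref{conv} therefore applies with $r=0$, $s=\frac12$ and $b_*=\Theta_R(0)$.
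\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
For a given $\mu$, a fine comb of vertical barriers acts like the solid bottom through its tips. As $\mu\to0$, a fixed comb becomes invisible. We use one comb for each term of a sequence $\mu_j\to0$.

\textbf{Step 1}: \emph{The domain.} Dilate $W_R$ and $\phi$ by the factor $1-3C_*/R$. For large $R$ we obtain a channel $\widehat W_R$ with bottom $y=-1+\widehat\Theta_R(X)$, where
\[
2C_*/R\le\widehat\Theta_R\le4C_*/R,\qquad|\widehat\Theta_R'|\le1 .
\]
It carries a trapped mode $\widehat\phi$ with $\frac12\le\nu\le1$, and \eqref{mode} and \eqref{cut} remain valid. Choose $x_1>0$ small and put
\[
x_{j+1}=x_j^{14},\qquad\eps_j=x_j^{10},\qquad R_j=x_j^{-8},\qquad a_j=4C_*/R_j .
\]
Let $F_j\subset[x_{j+1},x_j)$ be a finite set that contains $x_{j+1}$ and divides $[x_{j+1},x_j]$ into intervals of length at most $x_j^{31}$. Define
\[
b(x)=\widehat\Theta_{R_j}(x/\eps_j)\quad(x\in F_j,\ j\ge1),\qquad b(x)=0\quad\text{elsewhere}.
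\]
Then $b$ is upper semicontinuous, $b(0)=0$, and $0\le b\le a_1\le a$ if $x_1$ is small. Proposition \ref{conv}, with $\mathcal O=(0,\pi)\setminus\bigcup_jF_j$, gives \eqref{L1} for $s=\frac12$ and $r=0$.

\textbf{Step 2}: \emph{An approximate mode.} Fix $j$, take $\eps=\eps_j$ and $R=R_j$, and work with $X=x/\eps$. Put
\[
\ell=x_j^{-9},\qquad X_0=x_j^4,\qquad\delta=x_j^{21}.
\]
The points of $F_j$ give a partition $X_0<X_1<\dots<X_N=\ell$ of mesh at most $\delta$. The barriers at $X_0,\dots,X_{N-1}$ end exactly on the graph $y=-1+\widehat\Theta_R(X)$. The barriers in $X<X_0$ have height at most $a_{j+1}<2C_*/R$, so they stay below this graph.

Let $f=0$ for $X\ge\ell$, and let $f=\chi\widehat\phi$ on and above the graph for $X<\ell$. Denote by $\psi(X)$ the value of $\chi\widehat\phi$ on the graph; it satisfies $|\psi|+|\psi'|\le C$. Below the graph, set $f=\psi(X)$ for $X<X_0$. For $X_i<X<X_{i+1}$, set
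\[
f=\psi(X)+\big(\psi(X_{i+1})-\psi(X)\big)\min\Big(1,\frac{-1+\widehat\Theta_R(X)-y}\delta\Big).
\]
The function $f$ vanishes near $X=\ell$ and jumps only across barriers. It is therefore locally Lipschitz in $\Omega_b$, with $|f|+|\nabla f|\le C$, and it satisfies \eqref{q1} with $a=a_1$.

Below the graph, $\nabla f$ vanishes outside a set of area at most $a_jX_0+\delta\ell\le Cx_j^{12}$. This region contributes at most $Cx_j^6\|h\|_*$ to the left side of \eqref{q2}. By \eqref{cut}, the rest contributes at most
\[
CR^2\ell^{-5/2}\|h\|_*=Cx_j^{13/2}\|h\|_* .
\]
Since $\eps\sqrt R=x_j^6$, \eqref{q2} holds with a constant independent of $j$ and $x_1$.

\textbf{Step 3}: \emph{Growth of the input maps.} For small $x_1$, Lemma \ref{quasi} gives $n_j$ such that, at $\mu=\eps_j^2$,
\[
\|P_{n_j}\beta\|^2\ge\frac{c_0}{\eps_jR_j}=\frac{c_0}{x_j^2}.
\]
Proposition \ref{cluster} gives $\|P_n\beta\|^2\le Cn$, so $n_j\to\infty$. By Lemma \ref{lower} with $r=0$, we get $\dot N(\eps_j^2,b)\ge c/x_j$ for large $j$. The uniform boundedness principle completes the proof.
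\end{proof}

\begin{remark}
In the domain of Theorem \ref{T3}, the flow produced by the piston has finite energy, because integration over the wall is continuous on $W^{1,2}(\Omega_b)$. Indeed, the rectangle $(0,x_{j+1})\times(-1+a_{j+1},0)$ lies in $\Omega_b$. Averaging in $x$ over this rectangle gives
\[
\int_{-1+a_{j+1}}^{-1+a_j}|h(0,y)|\dd y\le C\big(a_jx_{j+1}^{-1/2}+(a_jx_{j+1})^{1/2}\big)\|h\|_{W^{1,2}}\le Cx_j\|h\|_{W^{1,2}},
\]
and $\sum_jx_j<\infty$.
\end{remark}

\begin{remark}
The proof in \cite{Su} applies the Trotter--Kato theorem to a scattering semigroup. Besides resolvent convergence, that theorem needs a bound on the semigroups that is uniform in $\mu$, which here means a uniform bound on the input maps. This bound is not made explicit in the arXiv version of \cite{Su}; Theorem \ref{T2} with $a=0$ supplies it.

The hypothesis cannot be omitted. Take $|b_\mu|\le a_\mu=\mu^{1/4}$. Proposition \ref{cluster} gives
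\[
\sum_{n>J}n^{-2}\|P_n\beta\|^2\le C/J+Ca_\mu(1+|\log\mu|).
\]
With Lemma \ref{eig}, this shows that $(I+A)^{-1}$ and $A^{1/2}(I+A)^{-1}$, applied to a fixed vector or to $\beta$, have the same limits in $H$ as in the rectangle. These are the resolvent limits of \cite[Lemmas 4.1 and 4.2]{Su}. Yet \eqref{L2} fails for some of these bottoms and some $u\in L^2[0,\tau]$.
\end{remark}

\section{Conclusion}

For square integrable accelerations, the two conclusions of Su's theorem behave differently under perturbation of the bottom. Convergence of the elevation in $W^{1/2,2}$ survives every uniformly vanishing perturbation, and no higher Sobolev exponent does. Convergence of the time derivative in $L^2$ survives exactly up to amplitude $O(\sqrt\mu)$. The obstruction is a wave of length comparable to the depth, which Bragg reflection holds next to the piston and which the limit equation does not contain.

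Our trapped mode uses a tail of order $1/X$, and the fixed domain of Theorem \ref{T3} is not Lipschitz. We make no claim about trapped modes over bottoms that are flat outside a bounded set, or about the nonlinear equations.

\end{document}
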